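# Limit Laws for Regularized Objectives

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the sampling error of the minimizer of an empirical average of convex Lipschitz losses plus a strongly convex regularizer on a separable Hilbert space. We impose no smoothness, density or noise condition. For a fixed regularizer this error is $O(n^{-1/2})$. We show that, in any dimension, it is approximated along every fixed direction, to within $O(n^{-5/8}\log^{1/8}n)$, by the gradient of a deterministic convex function evaluated at a Gaussian vector.

For linear prediction with bounded features, we identify the convex function as the conjugate of the population objective, evaluated at a sample mean, and the approximation holds in norm. The remainder is $o(n^{-1/2})$ for every fixed distribution. In dimension $3\le d\le n$ its worst-case order is $d^{1/6}n^{-2/3}$, up to a factor $\log^{1/6}(en/d)$. For the hinge-loss SVM with a bounded kernel and a fixed regularization parameter, we obtain necessary and sufficient conditions for a limit law to exist and for it to be Gaussian.

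## 1 Introduction

Let $\theta_1,\dots,\theta_n$ be an i.i.d. sample, let $\ell(\mathbf w;\theta)$ be convex and Lipschitz in $\mathbf w$, and let $r$ be $\lambda$-strongly convex. We compare the minimizers $\mathbf w^\star$ and $\hat{\mathbf w}$ of

$$F(\mathbf w)=\mathbb E[\ell(\mathbf w;\theta)]+r(\mathbf w),\qquad \hat F(\mathbf w)=\frac1n\sum_{i=1}^n\ell(\mathbf w;\theta_i)+r(\mathbf w). \tag{1}$$

The principal example is regularized linear prediction,

$$\ell(\mathbf w;\theta)=\ell_0(\langle\mathbf w,\phi(\theta)\rangle;\theta). \tag{2}$$

Taking the hinge loss and $r(\mathbf w)=\frac\lambda2\|\mathbf w\|^2$ gives the SVM.

Sridharan, Srebro and Shalev-Shwartz [1] proved that for losses of the form (2) with bounded features, $F(\hat{\mathbf w})-F(\mathbf w^\star)$ is at most of order $1/(\lambda n)$, whatever the distribution and the dimension. Hence $n(F(\hat{\mathbf w})-F(\mathbf w^\star))$ and $\sqrt n(\hat{\mathbf w}-\mathbf w^\star)$ are always bounded in probability. We ask what these random variables are, in the same distribution-free setting.

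The classical answer is a Bahadur representation: the error is an inverse Hessian applied to an average of gradients, plus a smaller remainder. For quantiles of a smooth density the remainder has order $n^{-3/4}$ [2, 3]. Asymptotic normality of this kind is known for the finite-dimensional SVM under density assumptions [4], and for kernel methods with smooth losses, which excludes the hinge [5]. In the setting of [1] there may be no Hessian, and a positive fraction of the population may lie exactly on the margin.

We show that a representation holds nonetheless. The average of gradients becomes an average $\hat g$ of subgradients, and the inverse Hessian becomes the gradient of a convex function. For linear prediction this gradient is

$$\Phi(g)=\arg\min_h\{F(\mathbf w^\star+h)-\langle g,h\rangle\}. \tag{3}$$

For a 1-Lipschitz loss and features in the unit ball of $\mathbb R^d$, $d\le n$, we prove

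$$\big(\mathbb E\|\hat{\mathbf w}-\mathbf w^\star-\Phi(\hat g)\|^2\big)^{1/2}\le\frac{C}{\lambda\sqrt n}\left(\frac{d\log(en/d)}{n}\right)^{1/6}. \tag{4}$$

Throughout, $c$ and $C$ are positive numerical constants that may change from line to line.

For $d\ge3$ the bound (4) is optimal up to the logarithm, already for the SVM. So without distributional assumptions the Bahadur–Kiefer exponent is $2/3$, and the representation holds uniformly in norm exactly when $d=o(n)$. For individual predictions we remove the dimension altogether, together with the linear form (2). There the convex function depends on $n$, and the exponent we prove is $5/8$.

Section 3 uses these results to describe the asymptotics of the kernel SVM.

## 2 Main Results

We work in a separable Hilbert space $\mathcal H$. Losses are measurable and integrable in $\theta$.

**Convexity and Lipschitz continuity** Each $\ell(\cdot;\theta)$ is convex and $M$-Lipschitz on $\mathcal H$. The regularizer $r:\mathcal H\to\mathbb R\cup\{\infty\}$ is proper, lower semicontinuous and $\lambda$-strongly convex, so it may include a convex constraint.

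**Score** Subdifferentiation commutes with expectation [6]. We can therefore fix a measurable $s(\theta)\in\partial\ell(\mathbf w^\star;\theta)$ with $-\mathbb E s\in\partial r(\mathbf w^\star)$. Any such choice will do. Put

$$\xi(\theta)=\mathbb Es-s(\theta),\qquad \hat g=\frac1n\sum_{i=1}^n\xi(\theta_i),\qquad\Gamma=\mathbb E[\xi\otimes\xi],$$

and let $G\sim N(0,\Gamma)$.

**Response maps** We call $T:\mathcal H\to\mathcal H$ a *response map* if it is the gradient of a convex function and is $(1/\lambda)$-Lipschitz. The map $\Phi$ in (3) is one, since it is the gradient of the conjugate of $F(\mathbf w^\star+\cdot)$. Also $\Phi(0)=0$.

The first theorem needs nothing further.

**Theorem 1.** *For every distribution and every $n\ge3$ there are a deterministic response map $T_n$ and a deterministic orthogonal projection $\Pi$ of rank at most $\lceil n^{1/4}\rceil$ such that, for every unit vector $v$,*

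$$\mathbb E\,\big|\langle\hat{\mathbf w}-\mathbf w^\star-T_n(\Pi\hat g),\,v\rangle\big|\le\frac{CM}{\lambda\sqrt n}\left(\frac{\log n}{n}\right)^{1/8}.$$

*Under a suitable coupling of $G$ with the sample, the same bound holds with $G/\sqrt n$ in place of $\hat g$.*

The map, the projection and the coupling do not depend on $v$. The bound can thus be averaged over any distribution of test points in the unit ball. At the scale $n^{-1/2}$, the predictions depend on the data only through about $n^{1/4}$ sample means.

For linear prediction we can identify the map and work in norm.

**Theorem 2.** *Let $\ell$ have the form (2), with $\ell_0$ convex and $L$-Lipschitz, $\|\phi\|\le B$ and $M=LB$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbb E[\phi\otimes\phi]/B^2$, and set*

$$\varepsilon_n^2=\min_{1\le k\le n}\Big\{\Big(\frac{k\log(en/k)}{n}\Big)^{1/3}+\Big(\sum_{l>k}\sigma_l\Big)^{1/2}\Big\}.$$

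*Then*

$$\mathbb E\|\hat{\mathbf w}-\mathbf w^\star-\Phi(\hat g)\|^2\le\frac{CM^2\varepsilon_n^2}{\lambda^2n},\qquad \mathbb E\big|F(\hat{\mathbf w})-F(\mathbf w^\star+\Phi(\hat g))\big|\le\frac{CM^2\varepsilon_n}{\lambda n}.$$

Taking $k=d$ gives (4). Since $\sum_l\sigma_l\le1$, we have $\varepsilon_n\to0$ for every fixed distribution.

**Theorem 3.** *Let $\lambda\le1/32$, $n\ge C/\lambda^2$ and $3\le d\le n$. There is a distribution, depending on $n$ and $d$, with features in the unit ball of $\mathbb R^d$, for which the SVM has a unique score and every measurable $\Psi$ satisfies*

$$\mathbb E\|\hat{\mathbf w}-\Psi(\hat g)\|^2\ge\frac{c}{\lambda^2n}\Big(\frac dn\Big)^{1/3}.$$

*For $d=3$ there is also a unit vector $v$ with $\mathbb E|\langle\hat{\mathbf w}-\Psi(\hat g),v\rangle|\ge c\,n^{-2/3}/\lambda$ for every $\Psi$.*

## 3 Limit Laws for SVMs

In this section the distribution and the regularizer are fixed, the assumptions of Theorem 2 hold, and $n\to\infty$. This covers the hinge-loss SVM with any bounded kernel whose feature space is separable.

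Write $\Phi_n(g)=\sqrt n\,\Phi(g/\sqrt n)$, which is again a response map. By conjugacy,

$$n\big(F(\mathbf w^\star+\Phi(g/\sqrt n))-F(\mathbf w^\star)\big)=Q_n(g):=\langle g,\Phi_n(g)\rangle-\int_0^1\langle g,\Phi_n(tg)\rangle\,dt .$$

This formula gives $|Q_n(g)-Q_n(g')|\le C\|g-g'\|(\|g\|+\|g'\|)/\lambda$. The central limit theorem in Hilbert space [8], with equality of second moments, gives couplings under which $\mathbb E\|\sqrt n\hat g-G\|^2\to0$. Theorem 2 therefore yields:

**Corollary 4.** *Under these couplings,*

$$\mathbb E\|\sqrt n(\hat{\mathbf w}-\mathbf w^\star)-\Phi_n(G)\|^2\to0,\qquad\mathbb E\big|n(F(\hat{\mathbf w})-F(\mathbf w^\star))-Q_n(G)\big|\to0 .$$

To obtain necessary conditions we use the fact that the law of $T(G)$ determines a response map $T$ on the support of $G$. This support is a closed subspace, which we denote by $\mathcal H_0$. The argument is the usual one for stability of Lipschitz optimal transport maps (see [9]).

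**Lemma 5.** *Let $T,T'$ be response maps, or pointwise limits on $\mathcal H_0$ of response maps. For any $G'$ with the law of $G$, on the same probability space,*

$$\tfrac\lambda2\,\mathbb E\|T(G')-T(G)\|^2\le\mathbb E\langle G'-G,T(G')\rangle. \tag{5}$$

*If the laws of $T(G)$ and $T'(G)$ are at quadratic Wasserstein distance $\delta$, then*

$$\|T(G)-T'(G)\|_{L^2}\le\delta+2\sqrt{\delta\|G\|_{L^2}/\lambda}.$$

*Proof.* If $T=\nabla\psi$ is a response map, then

$$\psi(g)\ge\psi(g')+\langle T(g'),g-g'\rangle+\tfrac\lambda2\|T(g)-T(g')\|^2.$$

Taking expectations gives (5), which passes to limits by dominated convergence. Now couple $G$ and $G'$ so that $\|T(G')-T'(G)\|_{L^2}=\delta$. By (5) for $T'$, we have $\mathbb E\langle G-G',T'(G)\rangle\ge0$. Adding this to (5) gives $\frac\lambda2\mathbb E\|T(G')-T(G)\|^2\le2\|G\|_{L^2}\delta$. The triangle inequality finishes the proof. □

For even $n$, let $\hat{\mathbf w}^\circ$ be the minimizer computed from a uniformly random half of the sample.

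**Theorem 6.** *(a) The sequence $\sqrt n(\hat{\mathbf w}-\mathbf w^\star)$ converges in law if and only if $\Phi'(g)=\lim_{t\downarrow0}\Phi(tg)/t$ exists for every $g\in\mathcal H_0$. In that case*

$$\sqrt n(\hat{\mathbf w}-\mathbf w^\star)\Rightarrow\Phi'(G),\qquad n(F(\hat{\mathbf w})-F(\mathbf w^\star))\Rightarrow\tfrac12\langle G,\Phi'(G)\rangle .$$

*(b) When the limit exists, the following are equivalent:*

1. *The limit is Gaussian.*
2. *$\Phi'$ is linear on $\mathcal H_0$.*
3. *Half-sampling is consistent: the conditional law of $\sqrt n(\hat{\mathbf w}^\circ-\hat{\mathbf w})$ given the sample converges weakly, in probability, to the law of $\Phi'(G)$.*

*Proof.* (a) Sufficiency and both limits follow from Corollary 4 and the positive homogeneity of $\Phi'$.

Conversely, suppose $\Phi_n(G)$ converges in law. Since $\|\Phi_n(G)\|\le\|G\|/\lambda$, it converges in quadratic Wasserstein distance, so by Lemma 5 it is Cauchy in $L^2$. The maps $\Phi_n$ are uniformly Lipschitz, and every ball centered in $\mathcal H_0$ has positive probability. Hence $\Phi_n(g)$ is Cauchy for each $g\in\mathcal H_0$. Lipschitz continuity extends the limit from $t=n^{-1/2}$ to all $t\downarrow0$.

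(b) Clearly 2 implies 1. Suppose $\Phi'(G)$ is Gaussian with mean $m$. With independent copies $G_1,G_2$, put

$$G=\frac{G_1+G_2}{\sqrt2},\qquad X=m+\frac{\Phi'(G_1)+\Phi'(G_2)-2m}{\sqrt2}.$$

Then $X$ has the law of $\Phi'(G)$, so on an extended space $X=\Phi'(G')$ with $G'$ distributed as $G$. Moreover

$$\mathbb E\langle G,X\rangle=\mathbb E\langle G_1,\Phi'(G_1)\rangle=\mathbb E\langle G',X\rangle.$$

By (5), $\Phi'(G)=X$ almost surely, and by continuity this identity holds at all $(G_1,G_2)\in\mathcal H_0^2$. At the origin it gives $m=0$. With homogeneity it then gives additivity, which proves 2.

For 3, take two independently chosen halves, with score averages $\hat g^\circ$ and $\hat g^{\circ\circ}$. The central limit theorem, applied to the four cells they define, shows that $\sqrt n(\hat g,\hat g^\circ-\hat g,\hat g^{\circ\circ}-\hat g)$ converges to three independent copies $(G,G',G'')$. By Theorem 2, applied to the sample and to each half, the two replicates converge jointly to

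$$\big(\Phi'(G+G')-\Phi'(G),\ \Phi'(G+G'')-\Phi'(G)\big).$$

This identifies the limiting mean and variance of the conditional expectation of any bounded Lipschitz test function. Thus 3 holds exactly when, for almost every $g$, $\Phi'(g+G')-\Phi'(g)$ has the law of $\Phi'(G')$. By Lemma 5 with $\delta=0$ and continuity, this is equivalent to additivity. □

For the SVM, write $\mathcal L=F-\frac\lambda2\|\cdot\|^2$ for the expected loss. When the limit in (a) exists,

$$\sqrt n(\mathcal L(\hat{\mathbf w})-\mathcal L(\mathbf w^\star))\Rightarrow-\lambda\langle\mathbf w^\star,\Phi'(G)\rangle.$$

So the two rates observed in [1], for the loss and for the objective, are governed by the same random vector.

The criterion involves only the population objective, and it is easy to check for smooth kernels.

**Corollary 7.** *Consider the hinge-loss SVM with a continuously differentiable feature map $\phi:\mathbb R^m\to\mathcal H$, such as that of the Gaussian kernel. Suppose $(x,y)$ has joint density $p_y(x)$, continuous and compactly supported for $y=\pm1$. Put $f^\star=\langle\mathbf w^\star,\phi(\cdot)\rangle$, and assume $\nabla f^\star\ne0$ on $\{f^\star=y\}\cap\operatorname{supp}p_y$. Then half-sampling is consistent, and*

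$$\sqrt n(\hat{\mathbf w}-\mathbf w^\star)\Rightarrow(K+\lambda I)^{-1}G,\qquad K=\sum_{y=\pm1}\int_{\{f^\star=y\}}\phi\otimes\phi\;\frac{p_y}{|\nabla f^\star|}\,dS .$$

*Proof.* Fix $h\in\mathcal H$. A subgradient of $F$ at $\mathbf w^\star+th$ is

$$g_t=\lambda(\mathbf w^\star+th)-\mathbb E\big[y\phi(x)\mathbf 1\{y(f^\star(x)+t\langle h,\phi(x)\rangle)<1\}\big].$$

The margin has probability zero, so $g_0=0$. Using $f^\star$ as a local coordinate near its two level sets gives $g_t=t(K+\lambda I)h+o(t)$ in norm. Since $\Phi(g_t)=th$ and $\Phi$ is Lipschitz, $\Phi'((K+\lambda I)h)=h$. □

Without such conditions, every law of the form allowed by Corollary 4 can occur, even for a single distribution.

**Theorem 8.** *For every $d\ge1$ and $\lambda\le1/32$ there is one SVM problem in $\mathbb R^{d+2}$, and a $d$-dimensional coordinate subspace $E$, with the following property. The projection $G_E$ is a nondegenerate isotropic Gaussian. For every response map $T$ on $E$ with $T(0)=0$, the projection of $\sqrt n(\hat{\mathbf w}-\mathbf w^\star)$ onto $E$ converges in law to $T(G_E)$ along some subsequence.*

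## 4 Proofs of Main Results

### 4.1 A decomposition

For Theorems 1 and 2 we multiply the objective by $\lambda/M^2$ and measure $\mathbf w$ in units of $M/\lambda$. We may thus take $M=\lambda=1$, and in the linear case $L=B=1$. We write $P$ for expectation over a fresh $\theta$, $P_n$ for the sample average, and a subscript $i$ for evaluation at $\theta_i$. Note that $\|\xi\|\le2$ and $\mathbb E\|\xi\|^2\le1$.

As in [10], we subtract from each loss its tangent at $\mathbf w^\star$:

$$D_\theta(h)=\ell(\mathbf w^\star+h;\theta)-\ell(\mathbf w^\star;\theta)-\langle s(\theta),h\rangle,\qquad R(h)=r(\mathbf w^\star+h)-r(\mathbf w^\star)+\langle\mathbb Es,h\rangle .$$

The function $D_\theta$ is convex, nonnegative and 2-Lipschitz. The function $R$ is 1-strongly convex with $R(h)\ge\|h\|^2/2$. Both vanish at $0$. The vectors $\tilde h=\Phi(\hat g)$ and $\hat h=\hat{\mathbf w}-\mathbf w^\star$ minimize, respectively,

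$$U(h)=PD(h)+R(h)-\langle\hat g,h\rangle,\qquad V(h)=P_nD(h)+R(h)-\langle\hat g,h\rangle . \tag{6}$$

We will use the standard stability fact [11]: if two 1-strongly convex functions differ by an $a$-Lipschitz function, their minimizers are within distance $a$.

### 4.2 Proof of Theorem 1

We treat the leading coordinates of the score as an external input to the optimization. For a fixed input, each prediction is nearly deterministic. A replacement argument then shows that this remains true when the input is computed from the sample itself.

Set $\eta=(\log n/n)^{1/8}$ and $k=\lceil\eta^{-2}\rceil$. Let $\Pi$ project onto $k$ leading eigenvectors of $\Gamma$, with $\Pi=I$ if the dimension is smaller. Write $\xi^\perp=\xi-\Pi\xi$. For all $b,b'\in\mathcal H$,

$$\mathbb E\langle\xi^\perp,b\rangle^2\le\eta^2\|b\|^2,\qquad\mathbb E[\langle\xi^\perp,b\rangle\langle\Pi\xi,b'\rangle]=0. \tag{7}$$

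Let $Z=\sqrt n\hat g$ and $Z^\perp=Z-\Pi Z$. Define

$$c_j(u)=D_j(u/\sqrt n)-\langle\xi_j^\perp,u\rangle/\sqrt n,\qquad A(g)=\max_u\Big\{\langle g,u\rangle-nR(u/\sqrt n)-\sum_{j=1}^nc_j(u)\Big\}.$$

Each $c_j$ is convex and $(4/\sqrt n)$-Lipschitz. The maximizer $u(g)=\nabla A(g)$ is 1-Lipschitz, and $\sqrt n\hat h=u(\Pi Z)$ by (6). Comparison with $u=0$ gives

$$\sum_jD_j(u(g)/\sqrt n)\le\tfrac12\|g+Z^\perp\|^2. \tag{8}$$

For deterministic $g$ put $\bar A(g)=\mathbb EA(g)$. The response map in the theorem is

$$T_n(g)=\nabla\bar A(\sqrt ng)/\sqrt n.$$

Fix a unit vector $v$ and let

$$Y(g)=\frac{(A-\bar A)(g+\eta v)-(A-\bar A)(g)}{\eta}=\int_0^1\langle(u-\nabla\bar A)(g+t\eta v),v\rangle\,dt .$$

The function $Y$ is 2-Lipschitz, has mean zero at each deterministic $g$, and is within $\eta$ of $\langle u(g)-\nabla\bar A(g),v\rangle$. It suffices to prove $\mathbb E|Y(\Pi Z)|\le C\eta$.

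Draw an independent sample $\theta'_1,\dots,\theta'_n$ and an independent $\gamma\sim N(0,\nu^2\Pi)$, where $\nu^2=\eta^2/k$. Put $a_j=\Pi\xi(\theta_j)/\sqrt n$ and $a_j'=\Pi\xi(\theta_j')/\sqrt n$, and define

$$g_i=\gamma+\sum_{j\le i}a_j'+\sum_{j>i}a_j,\qquad g_i^-=g_{i-1}-a_i=g_i-a_i' .$$

Then $g_0=\Pi Z+\gamma$, while $g_n$ is independent of the sample. A superscript $-i$ means that $c_i$ is omitted from $A$, with $\bar A$ unchanged.

**Lemma 9.** *The difference $\Delta_i(g)=Y(g)-Y^{-i}(g)$ satisfies $|\Delta_i|\le4/\sqrt n$ and*

$$\Delta_i(g)=\langle\xi_i^\perp,b_i(g)\rangle/\sqrt n+\rho_i(g),$$

*where the function $b_i$ does not depend on $\theta_i$, $\|b_i\|\le1$ and $|\rho_i|\le6/\sqrt n$. For $g=g_n$ and for $g=g_i^-$, we have $\mathbb E|\rho_i(g)|\le C/(n\eta)$.*

*Proof.* Stability gives $\|u-u^{-i}\|\le4/\sqrt n$, which bounds $\Delta_i$. Take $b_i(g)=(u^{-i}(g+\eta v)-u^{-i}(g))/\eta$. Then $\|b_i\|\le1$ and $|\rho_i|\le6/\sqrt n$. By strong concavity,

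$$0\le A(g)-A^{-i}(g)+c_i(u^{-i}(g))\le\max_{t\ge0}\{4t/\sqrt n-t^2/2\}=8/n .$$

Consequently

$$\eta|\rho_i(g)|\le\frac8n+\sum_{t\in\{0,1\}}D_i\big(u^{-i}(g+t\eta v)/\sqrt n\big). \tag{9}$$

Consider $g=g_i^-$. If $i>n/2$, replace $u^{-i}(g_i^-+t\eta v)$ in (9) by $u(g_i+t\eta v)$. The two vectors are within $6/\sqrt n$, so this costs at most $12/n$. With input $g_i$ the indices $1,\dots,i$ are exchangeable. By (8),

$$\mathbb ED_i\big(u(g_i+t\eta v)/\sqrt n\big)\le\frac1{2i}\,\mathbb E\|g_i+t\eta v+Z^\perp\|^2\le\frac Cn .$$

If $i\le n/2$, use $g_{i-1}$ and the indices $i,\dots,n$ instead. For $g=g_n$ use all $n$ indices. □

Apply the Efron–Stein inequality conditionally on $g_n$. By (7) and Lemma 9,

$$\mathbb EY(g_n)^2\le\sum_i\mathbb E\Delta_i(g_n)^2\le2\eta^2+\frac{C}{\eta\sqrt n}\le C\eta^2. \tag{10}$$

It remains to pass from $g_n$ to $g_0$.

**Lemma 10.** *For $\chi(y)=\sqrt{y^2+\eta^2}$ and every $i$, we have $|\mathbb E\chi(Y(g_{i-1}))-\mathbb E\chi(Y(g_i))|\le C\eta/n$.*

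*Proof.* Let $\Lambda(a)=\exp(\langle a,\gamma\rangle/\nu^2-\|a\|^2/(2\nu^2))$. Shifting the Gaussian $\gamma$, the difference equals

$$\mathbb E\big[\chi(Y(g_i^-))\,(\Lambda(a_i)-\Lambda(a_i'))\big].$$

Evaluate $Y^{-i},\Delta_i,b_i,\rho_i$ at $g_i^-$. Since $|\chi'|\le1$ and $|\chi''|\le1/\eta$,

$$\chi(Y(g_i^-))=\chi(Y^{-i})+\chi'(Y^{-i})\frac{\langle\xi_i^\perp,b_i\rangle}{\sqrt n}+X,\qquad|X|\le|\rho_i|+\Delta_i^2/\eta . \tag{11}$$

Lemma 9 gives $|X|\le C$ and $\mathbb E|X|\le C/(n\eta)$.

The triple $(Y^{-i},b_i,\gamma)$ is independent of $(\theta_i,\theta_i')$. The first term of (11) therefore contributes zero.

Both $\|a_i\|/\nu$ and $\|a_i'\|/\nu$ are at most $\kappa:=3/(\eta^2\sqrt n)$, and $\kappa\sqrt{\log n}=3\eta^2\le3$. Given $a\in\{a_i,a_i'\}$, we can write $\Lambda(a)=\exp(\kappa'N-\kappa'^2/2)$ with $N$ standard normal and $\kappa'\le\kappa$. Hence

$$\|\Lambda(a)-1-\langle a,\gamma\rangle/\nu^2\|_{L^2}\le C\kappa^2 .$$

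The second term of (11) is orthogonal to $\langle a_i-a_i',\gamma\rangle$, by (7) and $\mathbb E\xi=0$. By Cauchy–Schwarz its contribution is at most

$$\frac{C\kappa^2\eta}{\sqrt n}\le\frac{C}{\eta^3n^{3/2}}\le\frac{C\eta}n.$$

For the last term, $|\Lambda(a)-1|\le C\kappa\sqrt{\log n}\le C\eta^2$ when $|N|\le3\sqrt{\log n}$. On the complementary event, the expectation of $|\Lambda(a)-1|$ is at most $C\kappa/n$. So $X$ contributes at most $C\eta^2/(n\eta)+C\kappa/n\le C\eta/n$. □

Summing Lemma 10 and using (10) gives $\mathbb E|Y(g_0)|\le C\eta$. Since $\mathbb E\|\gamma\|\le\eta$, also $\mathbb E|Y(\Pi Z)|\le C\eta$. This proves the first claim.

For the second we use Zhai's theorem [7]. A normalized sum of $n$ i.i.d. centered vectors in $\mathbb R^k$, each of norm at most $\beta$, is within quadratic Wasserstein distance $5\beta\sqrt k(1+\log n)/\sqrt n$ of the Gaussian with the same covariance. We can thus couple $\Pi Z$ and $\Pi G$ at $L^2$ distance $C\eta$. Since $\nabla\bar A$ is 1-Lipschitz, Theorem 1 follows.

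### 4.3 Proof of Theorem 2

Strong convexity in (6) gives $V(\hat h)\le-\|\hat h\|^2/2$, so $P_nD(\hat h)+\|\hat h\|^2\le\langle\hat g,\hat h\rangle$. The same argument applies to $U$. Therefore

$$\|\hat h\|,\|\tilde h\|\le\|\hat g\|,\qquad P_nD(\hat h),\ PD(\tilde h)\le\|\hat g\|^2/4,\qquad\mathbb E\|\hat g\|^2\le1/n. \tag{12}$$

Strong convexity also gives

$$\|\hat h-\tilde h\|^2\le[U(\hat h)-U(\tilde h)]+[V(\tilde h)-V(\hat h)]=(P-P_n)D(\hat h)-(P-P_n)D(\tilde h). \tag{13}$$

Replacing one observation moves each of $\hat h,\tilde h$ by at most $2/n$. Stability alone thus bounds the expectation of (13) by $C/n$. To do better we use nonnegativity. Large values of $D$ are rare, so stability is paid for only on a small set, while small values have small variance.

**Lemma 11.** *Let $h$ be a function of the sample that moves by at most $2/n$ when one observation is replaced. Suppose that $\mathbb E\|h\|^2\le1/n$, and that at least one of $\mathbb EPD(h)$ and $\mathbb EP_nD(h)$ is at most $1/n$. Then $|\mathbb E(P-P_n)D(h)|\le C\varepsilon_n^2/n$.*

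*Proof.* Fix $k\le n$, and put $p=(k\log(en/k)/n)^{1/3}$ and $\tau=(\sum_{l>k}\sigma_l)^{1/2}$. Then $1/n\le p^3\le1$.

Let $h^{(i)}$ be computed with $\theta_i$ replaced by an independent copy. For any function $q$ we have $\mathbb EPq(h)=\mathbb Eq_i(h^{(i)})$. Since $|D_i(h^{(i)})-D_i(h)|\le4/n$, both $\mathbb EPD(h)$ and $\mathbb EP_nD(h)$ are at most $5/n$.

*Large values.* Let $q=(D-\frac1{pn})_+$. The difference $q_i(h^{(i)})-q_i(h)$ has absolute value at most $4/n$. It vanishes unless $D_i(h^{(i)})$ or $D_i(h)$ exceeds $1/(pn)$. By Markov's inequality this has probability at most $10p$, on average over $i$. Hence $|\mathbb E(P-P_n)q(h)|\le40p/n$.

*Small values.* Let $f_u(\theta)=\min\{nD_\theta(u/\sqrt n),1/p\}$. This is a $2\sqrt n$-Lipschitz function of $\langle u,\phi(\theta)\rangle$. For each integer $j\ge1$ let

$$\mathcal S_j=\{u:\|u\|\le j,\ Pf_u\le j\}.$$

On $\mathcal S_j$ we have $Pf_u^2\le j/p$. Write $u_l$ for coordinates in the eigenbasis of $\mathbb E[\phi\otimes\phi]$. For $u\in\mathcal S_j$, the vector $(\sqrt{\sigma_l}u_l)_{l\le k}$ has $\ell_1$ norm at most $j$. Partition $\mathcal S_j$ according to the grid cube of side $j/\sqrt{kn}$ that contains this vector. Comparing volumes, the number of cells is at most

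$$\frac{(2(\sqrt{kn}+k))^k}{k!}\le(4e\sqrt{n/k})^k\le e^{3p^3n}.$$

Fix a cell and a point $u^0$ in it. Let $S=\frac1n\sum_i\epsilon_i\phi(\theta_i)$, with independent random signs $\epsilon_i$. Apply Cauchy–Schwarz separately to the first $k$ coordinates, with weights $\sigma_l$, and to the others. This gives

$$\mathbb E\sup_{u\in\text{cell}}|\langle u-u^0,S\rangle|\le\frac j{\sqrt n}\sqrt{\frac kn}+\frac{2j\tau}{\sqrt n}.$$

Also $\mathbb E|(P-P_n)f_{u^0}|\le\sqrt{j/(pn)}\le jp$. By symmetrization and contraction [8], the supremum $W$ of $|(P-P_n)f_u|$ over the cell satisfies $\mathbb EW\le Cj(p+\tau)$.

We now use Talagrand's inequality in Bousquet's form [12]. For functions with values in $[0,b]$ and variance at most $\sigma^2$, with probability at least $1-e^{-t}$,

$$W\le2\mathbb EW+\sqrt{2\sigma^2t/n}+2bt/n.$$

Take $b=1/p$, $\sigma^2=j/p$ and $t=3p^3n+j+y$. The last two terms are then at most $jp+3t/(p^2n)\le Cp(j+y)$. A union bound over cells and over $j$ shows that, with probability at least $1-e^{-y}$,

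$$|(P-P_n)f_u|\le C(j+y)(p+\tau)\qquad\text{for all }j\ge1\text{ and }u\in\mathcal S_j.$$

The vector $u=\sqrt nh$ lies in $\mathcal S_j$ for some $j\le1+\|u\|+nPD(h)$, and this bound has expectation at most 7. Integrating over $y$ gives $\mathbb E|(P-P_n)f_{\sqrt nh}|\le C(p+\tau)$.

Since $D(h)=q(h)+f_{\sqrt nh}/n$, minimizing over $k$ proves the lemma. □

By (12), Lemma 11 applies to both $\hat h$ and $\tilde h$. With (13) this gives the first bound of Theorem 2. Both brackets in (13) are nonnegative, so also $\mathbb E|U(\hat h)-U(\tilde h)|\le C\varepsilon_n^2/n$. The second bound follows from Cauchy–Schwarz, from $\varepsilon_n^2\le2$, and from the identity

$$F(\mathbf w^\star+\hat h)-F(\mathbf w^\star+\tilde h)=U(\hat h)-U(\tilde h)+\langle\hat g,\hat h-\tilde h\rangle .$$

### 4.4 Proof of Theorem 3

Let $k=\min\{d-2,\lfloor n/3000\rfloor\}$, so that $k\ge cd$. Put $p=(k/n)^{1/3}/200$ and $\beta=\sqrt{p/k}$. We use $k+2$ coordinates, written $\mathbf w=2(t,h,e)\in\mathbb R\times\mathbb R\times\mathbb R^k$. The regularizer is $\frac\mu2(t^2+h^2+\|e\|^2)$ with $\mu=4\lambda\le1/8$. The examples are specified by their hinge losses:

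| Type | Loss | Probability |
|---|---|---|
| $\mathsf A$ | $(1-t)_+$ | $1/2$ |
| $\mathsf B_\pm$ | $(1+t\mp h)_+$ | $1/8$ each |
| $\mathsf C_{j,\pm}$, $j\le k$ | $(1-t+\beta h\mp e_j)_+$ | $p/(2k)$ each |

The remaining mass has feature vector zero. All feature vectors have norm at most 1.

The population minimizer is $(t,h,e)=(1,0,0)$, with hinge multiplier $\frac12+2\mu$ on $\mathsf A$ and $0$ on $\mathsf C$. The optimality conditions in $h$ and $t$ force these multipliers, so the score is unique.

Exchanging every $\mathsf C_{j,+}$ with $\mathsf C_{j,-}$ preserves the law of the sample and the value of $\hat g$, and it negates $\hat e$. So $\hat e$ is conditionally symmetric given $\hat g$, and zero is its best predictor under squared or absolute error. Both claims will follow from

$$\Pr\big(\mu|\hat e_j|\ge\beta/(2\sqrt n)\big)\ge c\qquad\text{for each }j, \tag{14}$$

because $k\beta^2=p$.

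Let $\pi_A,\pi_B,\pi_C$ be the empirical frequencies of the three types. Let $\zeta$ be the frequency of $\mathsf B_+$ minus that of $\mathsf B_-$, and define $\zeta_j$ likewise for $\mathsf C_{j,\pm}$. Consider the events

$$\mathcal E_0=\{\pi_A\ge0.45,\ 0.2\le\pi_B\le0.3,\ \pi_C\le32p\},$$

$$\mathcal E_1=\{|\zeta_j|\ge\beta/(2\sqrt n)\},\qquad\mathcal E_2=\{2\le\sqrt n\,\zeta\le3\}.$$

For $n$ above a numerical constant, $\Pr(\mathcal E_0^c)\le1/16$. The variable $n\zeta_j$ has variance $n\beta^2\ge1$ and fourth moment at most $4(n\beta^2)^2$. The Paley–Zygmund inequality gives $\Pr(\mathcal E_1)\ge9/64$. Given everything except the signs of the $\mathsf B$ examples, $\mathcal E_2$ has probability at least $c$ on $\mathcal E_0$, by the central limit theorem. So the three events occur together with probability at least $c$.

Suppose they do. Fix $t=1$, drop the positive part from the $\mathsf B$ losses, and minimize over $(h,e)$. Since $\beta\pi_C\le1/\sqrt n$,

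$$1/\sqrt n\le\zeta-\beta\pi_C\le\mu\hat h\le\zeta\le3/\sqrt n .$$

Each $\hat e_j$ equals $\zeta_j/\mu$ clipped to $[-\beta\hat h,\beta\hat h]$.

This point minimizes the full empirical objective. Indeed $\hat h<2$, so the $\mathsf B$ losses are in their linear range. The condition in $t$ requires the $\mathsf A$ examples to cancel a slope in $[\mu+\pi_B-\pi_C,\ \mu+\pi_B]$, and they can, since this interval lies in $[0,\pi_A]$. Hence $\mu|\hat e_j|\ge\min\{|\zeta_j|,\beta/\sqrt n\}$, which proves (14).

### 4.5 Proof of Theorem 8

Write $\mathbf w=2(t,h,e)$ with $h\in\mathbb R^d$ and $e\in\mathbb R$, let $E$ be the $h$-subspace, and again put $\mu=4\lambda$. Keep type $\mathsf A$. Give total mass $1/4$ to the losses $(1+t-\langle b,h\rangle)_+$, with $b$ uniform on the signed coordinate vectors.

We will add losses of the form $(1-(1+\alpha)t+\langle a,h\rangle\pm e)_+$, with $0<\alpha\le1/4$, $\|a\|\le1$ and total mass at most $1/8$. The remaining mass has feature zero. Each added loss vanishes near $(1,0,0)$. So this point is the population minimizer, $G_E$ is isotropic and nondegenerate, and $G$ has no $e$-component. As in Section 4.4, the minimizer of $F-\langle g,\cdot\rangle$ has $t=1$ for all small $g$. It thus suffices to specify the added losses at $t=1$.

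For a closed convex $q\ge0$ with $q(0)=0$, let

$$u_q(g)=\arg\min_u\{\tfrac\mu2\|u\|^2+q(u)-\langle g,u\rangle\}.$$

By conjugacy, these are exactly the response maps on $E$ that vanish at zero, written in the present coordinates. Each such $q$ is an increasing limit of functions

$$q(u)=\max_{l\le m}\,(\langle a_l,u\rangle-\alpha_l)_+,\qquad\alpha_l>0. \tag{15}$$

The corresponding maps converge pointwise, and so locally uniformly because they are uniformly Lipschitz. Choose a sequence $q_1,q_2,\dots$ of the form (15) such that every $u_q$ is a subsequential limit of $u_{q_j}$.

At stage $j$, write $q_j$ as in (15), fix $0<\alpha_0<\min_l\alpha_l$, and choose a large $n=n_j$. Add $m+1$ examples, each of mass $n^{-1/4}$, whose losses at $t=1$ are

$$(e-n^{-3/4}\alpha_0)_+,\qquad\big(n^{-1/4}\langle a_l,h\rangle-e-n^{-3/4}(\alpha_l-\alpha_0)\big)_+\quad(l\le m).$$

In the variables $u=\sqrt nh$ and $y=n^{3/4}e$, these examples and the regularizer contribute to $n(F-F(\mathbf w^\star))$ the amount

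$$\tfrac\mu2\|u\|^2+\frac{\mu y^2}{2\sqrt n}+(y-\alpha_0)_++\sum_l(\langle a_l,u\rangle-\alpha_l+\alpha_0-y)_+ .$$

The second term vanishes as $n\to\infty$. The minimum of the last two terms over $y$ is $q_j(u)$.

For $\|g\|\le j$, the vector $\Phi(g/\sqrt n)$ has norm at most $j/(\lambda\sqrt n)$. So the finitely many earlier examples are inactive there when $n_j$ is large. We require all later stages to have total mass at most $1/n_j$, so that they move $\Phi_{n_j}$ by at most $1/(\lambda\sqrt{n_j})$.

Thus, if the $n_j$ grow fast enough, the $E$-component of $\Phi_{n_j}(g)$ is within $1/j$ of the response map of $q_j$ at $g_E$, for all $\|g\|\le j$ with no $e$-component. Corollary 4 completes the proof.

## 5 Comparison with Previous Limit Theorems

Bahadur [2] and Kiefer [3] obtained the $n^{-3/4}$ remainder for quantiles. Niemiro [13] extended such representations to convex M-estimators in fixed dimension whose population objective has a nonsingular Hessian. Koo *et al* [4] treated the linear SVM with continuous class densities, and Chang *et al* [14] allow some discrete covariates. Theorem 2 needs neither a Hessian nor a density, and it is uniform over distributions. Theorem 3 shows that this uniformity changes the exponent from $3/4$ to $2/3$.

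For kernel methods, Hable [5] proved asymptotic normality with twice differentiable losses. Corollary 7 gives that conclusion for the hinge loss under explicit conditions. Theorem 6 gives the exact condition for any convex Lipschitz loss and bounded kernel, and Theorem 8 shows that some condition is needed.

Approximating an empirical minimizer by a linearly perturbed population problem is an idea from stochastic programming; see Shapiro [15] and King and Rockafellar [16]. Non-Gaussian limits appear there, and in Knight's work on median regression [17]. These results are finite-dimensional and asymptotic, and they assume differentiability or a regular local expansion. Our contribution is that the approximation needs no such regularity and has an essentially sharp rate. The link between linearity of a directional derivative and validity of resampling is due to Dümbgen [18] and Fang and Santos [19]. Theorem 2 makes their reasoning available for the kernel SVM.

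Theorem 1 applies to general convex losses in infinite dimension, where uniform convergence can fail even locally [20]. We know of no earlier Gaussian representation in that generality. Its proof uses Lindeberg replacement (see [21]), applied only to the leading coordinates of the score. Both upper bounds rely on the nonnegativity of the remainder after linearization, which Carmon *et al* [10] used to bound the sample complexity of empirical minimization.

## 6 Summary

For convex Lipschitz losses and a strongly convex regularizer on a Hilbert space, the sampling error is, in each fixed direction and up to $o(n^{-1/2})$, the gradient of a convex function at a Gaussian vector. For linear prediction with a fixed distribution, this holds in norm with the conjugate of the population objective. This identifies the random variable behind the $1/n$ rate of [1]. It also reduces the existence of a limit law, and its normality, to differentiability of a single deterministic map.

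Some gaps remain. The best dimension-free exponent for predictions lies between the $5/8$ of Theorem 1 and the $2/3$ of Theorem 3, and we have not determined it. We do not know whether the logarithm in (4) is needed. Our proofs also use Hilbert geometry, whereas the rate in [1] holds for general norms.
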